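# Input Noise That Follows a Step Learning Rate Can Keep LoRA from Converging

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaNoiseSFT makes the variance of Gaussian embedding noise proportional to the learning rate (LR). For least squares with a positive definite design, gradient descent (GD) under this rule converges to the clean solution. We show that this guarantee is lost when the weight is trained through a rank-one LoRA adapter, and that training can instead run an arbitrary finite automaton.

Consider an infinite step LR of order $t^{-\theta}$. For every $0<\theta<1/2$ and every finite automaton whose letters are the LR drop factors, we construct a dataset on which one test prediction tracks the state of the automaton, given a small peak LR and an initialization in a suitable open set. The prediction can change sign at every drop forever, while the clean loss tends to its minimum over adapters. This holds for GD and, when $\theta>2/5$, with high probability for full-batch SGD and Adam with sampled noise. With the same data, LR, and initialization, a gradual noise schedule gives convergent weights.

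The exponent is sharp for GD and SGD. For $1/2\le\theta<1$, bounded runs converge for every analytic smoothed loss and every nonincreasing noise variance $s_t$ of the order of the LR, provided that the gradient variance is $O(s_t^2)$, as in our example.

## 1 Introduction

Noise added to token embeddings can improve instruction tuning (Jain et al., 2024), but it also shifts the expected gradient. AdaNoiseSFT (Anonymous, 2026) reduces this shift by scaling the noise variance with the LR. Its authors use Low-Rank Adaptation (LoRA) (Hu et al., 2022) and recommend that the noise copy the shape of the LR, including the jumps of a step schedule. Their general bounds control an average of clean gradient norms. Their Proposition 4 controls the model itself: for least squares with a positive definite design and stable, nonsummable steps, every vanishing noise schedule leads to the clean minimizer.

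It is natural to expect a similar result for LoRA. The loss is then a quartic polynomial, and bounded small-step GD on a fixed polynomial converges (Absil et al., 2005). The noise only adds a ridge penalty whose weight decreases to zero. However, a drop in this weight releases energy that can carry the model to a distant minimizer, and this can happen at every drop. We make three contributions.

- We construct least squares problems with rank-one LoRA on which coupled noise runs any prescribed finite automaton. The input of the automaton is the sequence of LR drop factors. The LR must start small and decay like $t^{-\theta}$ with $\theta<1/2$, and the initialization is part of the construction.
- We show that the jumps in the noise cause this behavior. On the same problems, gradual noise of the same order gives convergent weights.
- We prove that bounded GD and SGD runs converge for $1/2\le\theta<1$, for analytic smoothed losses and gradient variance $O(s_t^2)$. This includes the endpoint, where the bias is not summable.

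## 2 Related Work

**Vanishing regularization.** In least squares, input noise is a ridge penalty (Bishop, 1995). For convex losses that attain their minimum, gradient flow with a vanishing, nonintegrable ridge weight converges to the minimizer of least norm (Cominetti et al., 2008). Defazio (2025) and Apte (2026) scale weight decay with the LR. Apte proves stationarity guarantees under square-summable steps, and convergence of the iterates under strong convexity.

**Convergence on analytic losses.** The Łojasiewicz inequality gives convergence for a fixed objective (Kurdyka, 1998; Absil et al., 2005). Tadić (2015) allows a bias of order $(\sum_{j<t}\eta_j)^{-1-\epsilon}$, which covers $\theta>1/2$ here. Dereich and Kassing (2021) weaken the conditions on centered noise. These are the closest positive results, and they leave $\theta\le1/2$ open.

**Examples without convergence.** Earlier examples use a nonanalytic loss (Absil et al., 2005) or a diffusion term (Dereich and Kassing, 2022). Bolte and Pauwels (2022) give a smooth convex loss whose ridge path has infinite length. Our example is quartic, needs no randomness, and varies a single ridge weight monotonically. Mechanical systems with hysteresis can realize automata under back-and-forth driving (Liu et al., 2024). Our driving parameter only decreases.

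**Techniques.** We use the standard lifting of polynomials to monomials and the conservation law for factorized models (Du et al., 2018). The reduction to a manifold is in the spirit of Li et al. (2022). The convergence proof builds on Kurdyka's (1998) desingularizing function and on the curve selection argument of Daniilidis and Drusvyatskiy (2017).

## 3 Method

### 3.1 Least squares with a rank-one adapter

The model predicts $\langle W,X\rangle$ on an input $X\in\mathbb R^{D\times D}$. The weight is $W(\phi)=W_0+ba^\top$, and $\phi=(a,b)$ is trained. Norms are Euclidean or Frobenius. As in AdaNoiseSFT, all examples of an update share one draw $\xi\sim\mathcal N(0,sI)$. The full-batch loss is

$$\ell(\phi,\xi)=\frac1{2m}\sum_{i=1}^m\big(\langle W(\phi),X_i+\xi\rangle-Y_i\big)^2 .$$

The clean loss is $\mathcal L=\ell(\cdot,0)$, and the smoothed loss is $\mathcal L_s=\mathbb E\ell=\mathcal L+\frac s2\|W\|^2$. A dataset is *symmetric* if it consists of pairs $\pm(X,Y)$. The cross terms then cancel, so

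$$\ell(\phi,\xi)=\mathcal L(\phi)+\tfrac12\langle W(\phi),\xi\rangle^2. \tag{1}$$

GD uses $\nabla\mathcal L_{s_t}(\phi_t)$, and SGD uses $\hat g_t=\nabla_\phi\ell(\phi_t,\xi_t)$ with independent draws. Adam uses $\hat g_t$ with clipping, both bias corrections, zero initial moments, and no weight decay. Its rates $\beta_1,\beta_2\in[0,1)$, stability constant $\epsilon_{\rm A}>0$, and clipping level are arbitrary and fixed.

### 3.2 Schedules

Fix $\theta\in(0,1)$ and a finite alphabet $\mathcal A\subset(1,\infty)$. A word $\rho_1,\rho_2,\ldots$ in $\mathcal A$ defines a step LR. Stage $k\ge0$ has

$$\text{LR }\ \eta^{(k)}=\frac{\eta_{\max}}{\rho_1\cdots\rho_k}\qquad\text{and length }\ \big\lceil(\eta^{(k)})^{-1/\theta}\big\rceil .$$

Thus $\eta_t\asymp t^{-\theta}$. For a fixed $\gamma>0$, *coupled* noise is $s_t=\gamma\eta_t$, which is the AdaNoiseSFT rule with exponent one. Noise is *gradual* if $s_1=\gamma\eta_{\max}$ and, for a fixed $C_0$,

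$$C_0^{-1}\le s_t/\eta_t\le C_0,\qquad 0\le s_t-s_{t+1}\le C_0s_t\eta_t^{1/\theta}.$$

The time taper $s_t=\gamma(t-1+\eta_{\max}^{-1/\theta})^{-\theta}$ is gradual. So is the linear interpolation of coupled noise between the starts of the stages.

### 3.3 A loss that stores a state

Let $\theta<1/2$. Take a finite state set $\mathcal Q\subset\mathbb R$ and a transition map $T:\mathcal Q\times\mathcal A\to\mathcal Q$. Choose an even integer $d=2n$ so large that

$$n\ge 6+|\mathcal Q||\mathcal A|,\qquad \frac{d+6}{d-1}<\frac1\theta-1,\qquad \bar\rho:=\rho^{1/(d-1)}\le1.1\ \text{ for all }\rho\in\mathcal A. \tag{2}$$

Lagrange interpolation gives a polynomial $H(v,y_2)$ of degree at most $|\mathcal A|$ in $v$ with

$$H(1,i)=0,\qquad H(\bar\rho,i)=T(i,\rho)-i\qquad(i\in\mathcal Q,\ \rho\in\mathcal A).$$

For $y=(y_1,y_2)$, define

$$\mu=y_1+H(v,y_2),\qquad q(\mu)=A\prod_{i\in\mathcal Q}(\mu-i),$$

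$$p(v,y)=\Big(v-1,\ \frac{y_2-\mu}{A},\ q(\mu)\Big),\qquad P=\tfrac12\|p\|^2 .$$

Choose $A\ge 1+10\operatorname{diam}\mathcal Q$ so large that $|q|>1/2$ at every zero of $q'$. Three properties follow.

- **(P1)** On $\{P\le1/8\}$, the value $\mu$ lies in $\{|q|\le1/2\}$. This set consists of disjoint compact intervals, one around each state, on which $q'\ne0$.
- **(P2)** The set $\{P\le1/8\}$ is compact, and $\|\nabla P\|^2\ge cP$ on it for some $c>0$. Indeed, $(v,\mu,y_2)$ are global polynomial coordinates, and the Jacobian of $p$ is invertible wherever $q'(\mu)\ne0$.
- **(P3)** At $(v,y)=(\bar\rho,i,i)$, we have $\mu=T(i,\rho)$ and $P\le0.01$.

For $x=(w,z,y_1,y_2)$, the reduced loss is the polynomial

$$f_s(x)=\frac{w^d}{d}-sw+w^{d+2}P\big(z^2/w,\ y\big). \tag{3}$$

The first two terms hold $w$ near $s^{1/(d-1)}$. When $s$ drops by $\rho$, the coordinate $w$ reacts first, so $v=z^2/w$ moves from $1$ to $\bar\rho$. This puts $\mu$ in the interval of the next state. The barrier in (P1) keeps it there while $y$ slowly adjusts, as in a two-stage digital latch.

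### 3.4 The training set

Let $B=1+\max\{\|y\|:P(v,y)\le1/8\}$. By (2), the following are polynomials in $x$:

$$V_0=w^{n-3}/\sqrt n,\qquad V_j=w^{n-2}p_j(z^2/w,y)\quad(j=1,2,3).$$

Let $U(x)\in\mathbb R^D$ list all monomials up to the largest degree of the $V_j$, followed by one positive entry that makes $\|U(x)\|^2=\Lambda$. Choose the constant $\Lambda$ so that this last entry is at least one for $\|x\|\le B+2$. Entries are indexed by their monomials, with index $0$ for the constant. Write $V_j=\sum_lV_{jl}U_l$.

Put $Z=ba^\top$, $W_0=-e_0e_w^\top$, and $X_\star=e_0e_{y_1}^\top$. We use the following residuals:

1. all entries of $Z-\Lambda I$;
2. $Z_{00}-1$;
3. $Z_{0l}-Z_{jk}$ for each monomial $l$ of degree at least two, with one fixed factorization $l=jk$ into nonconstant monomials;
4. $R_j=\sum_lV_{jl}Z_{w^3,l}$ for $j=0,\dots,3$.

Each residual has the form $\langle W,X\rangle-Y$. If there are $N$ residuals, the training set consists of the $2N$ examples $\pm\sqrt N(X,Y)$. It is symmetric, and its design covariance is positive definite by item 1.

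A matrix of rank at most one satisfies $\operatorname{tr}(Z^2)=(\operatorname{tr}Z)^2$, so

$$\|Z-\Lambda I\|^2=(\operatorname{tr}Z-\Lambda)^2+\tfrac12\|Z-Z^\top\|^2+(D-1)\Lambda^2 .$$

Let $K(\phi)$ collect $\operatorname{tr}Z-\Lambda$, the entries of $(Z-Z^\top)/\sqrt2$, and items 2 and 3. Then

$$\mathcal L=\mathcal L^\star+\tfrac12\|K\|^2+\tfrac12\|R\|^2,\qquad \mathcal L^\star=\tfrac12(D-1)\Lambda^2. \tag{4}$$

The map $K$ vanishes on the five-dimensional manifold

$$M=\{(\lambda U(x),\ U(x)/\lambda):\ \|x\|<B+2,\ 1/4<\lambda<4\}.$$

On $M$ we have $\|W\|^2=1+\Lambda^2-2w$. Hence $\mathcal L_s$ equals $f_s(x)$ plus a constant on $M$, and the prediction on $X_\star$ equals $y_1$. Taking $w=0$ shows that $\mathcal L^\star=\min_\phi\mathcal L$.

## 4 Analysis

Let $\phi^{(k)}$ denote the parameters at the end of stage $k$.

**Theorem 1** (Coupled noise runs any finite automaton)**.** *Fix $0<\theta<1/2$ and an automaton $(\mathcal Q,\mathcal A,T)$, and use the data of Section 3.4. Train with GD or, if $\theta>2/5$, with SGD or Adam. Fix $\delta>0$ and $i_0\in\mathcal Q$. For every sufficiently small $\eta_{\max}$, there is a nonempty open set of initializations such that, for each of them and each word, each statement below holds with probability at least $1-\delta$. For GD, the statements are deterministic.*

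*(a) With coupled or gradual noise, the iterates are bounded, $\mathcal L(\phi_t)\to\mathcal L^\star$, and $\nabla\mathcal L(\phi_t)\to0$.*

*(b) With coupled noise and $i_k=T(i_{k-1},\rho_k)$,*

$$\big|\langle W(\phi^{(k)}),X_\star\rangle-i_k\big|\le(\eta^{(k)})^{1/d}\qquad\text{for all }k\ge0 .$$

*(c) With gradual noise, $W(\phi_t)$ converges and $\langle W(\phi_t),X_\star\rangle\to i_0$.*

The proof is in Appendix A. A stage supplies a total step size of order $\eta^{1-1/\theta}$. A transition needs about $\eta^{-(d+2)/(d-1)}$, so it fits into a stage for large $d$ when $\theta<1/2$. The next result shows that this limit is not an artifact of the construction.

**Theorem 2** (Convergence from the threshold on)**.** *Let $F(\phi,s)$ be real analytic, and let*

$$\phi_{t+1}=\phi_t-\eta_t\big(\nabla_\phi F(\phi_t,s_t)+\varepsilon_t\big).$$

*Assume that (i) the schedules are deterministic, with $\eta_t\asymp s_t\asymp t^{-\theta}$ and $1/2\le\theta<1$, (ii) $s_t$ is nonincreasing, and (iii) given the past, $\varepsilon_t$ has mean zero and second moment at most $V(\phi_t)s_t^2$, where $V$ is locally bounded. Then, almost surely on the event that the iterates are bounded, $\phi_t$ converges to a stationary point of $F(\cdot,0)$.*

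The proof is in Appendix B. The new case is $\theta=1/2$, where $\sum_t\eta_ts_t=\infty$. The theorem applies to GD on every dataset of Section 3.1 and, by (1), to SGD on every symmetric dataset.

**Scope of the two theorems.** For least squares LoRA with coupled noise and a step LR, bounded GD runs converge on all datasets exactly when $\theta\ge1/2$. For SGD on symmetric data, the same threshold holds within $2/5<\theta<1$. The stationarity bounds of Anonymous (2026) are not contradicted. Their bias term is governed by $\sum_t\eta_ts_t^2$, which has the same order for coupled and gradual noise and is finite for $\theta>1/3$. This term therefore does not determine whether the model converges.

## 5 Case Studies

**A prediction that flips forever.** Take $\mathcal Q=\{-1,1\}$, $\mathcal A=\{2\}$, and $T(i,2)=-i$. Every halving of the LR reverses the sign of the test prediction, although the clean gradient tends to zero. The factor $2$ can be replaced by any $\rho>1$, however close to one.

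**A permanent record of the schedule.** Take $\mathcal Q=\{-1,0,1\}$ and $\mathcal A=\{2,3\}$. Set $T(0,2)=1$ and $T(0,3)=-1$, and make $\pm1$ absorbing. The words $2,3,2,2,\ldots$ and $3,2,2,2,\ldots$ give identical stages from stage 2 on. From $i_0=0$, their checkpoint predictions tend to $1$ and $-1$. With gradual noise, both tend to $0$.

## 6 Conclusion

Convergence under every vanishing noise schedule does not extend from least squares to least squares with rank-one LoRA. When a step LR decays like $t^{-\theta}$ with $\theta<1/2$, copying its jumps into the noise can make the checkpoints follow any finite automaton. On our examples, smoothing these jumps restores convergence without changing the LR.

## Limitations

The data and initialization are constructed, and the data depend on $\theta$ and $\mathcal A$. We do not treat the usual initialization $b=0$ or minibatch sampling. For Adam, the construction operates where gradients are small relative to $\epsilon_{\rm A}$, and we prove no analogue of Theorem 2. The results concern long runs and make no claim about benchmark quality.

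## A Proof of Theorem 1

Constants $c,C>0$ may depend on the data, the optimizer, $\gamma$, and $C_0$. They do not depend on $t$, the word, or $\eta_{\max}$, which is taken sufficiently small. The symbol $o(1)$ refers to $\eta_{\max}\to0$. We omit time indices when they are clear.

Put $r_t=s_t^{1/(d-1)}$. Write the update as $\phi_{t+1}=\phi_t-h_tG_t$, with $h_t=\eta_t/\epsilon_{\rm A}$ for Adam and $h_t=\eta_t$ otherwise. By (2),

$$\eta^{1/\theta-1}\le r^{d+6}. \tag{5}$$

For SGD and Adam, fix $\kappa\in(1/\theta-1,\,3/2)$, which is possible because $\theta>2/5$. Then

$$\eta^\kappa\le r^{d+6},\qquad \sum_t\eta_t^{1+\kappa}=O\big(\eta_{\max}^{1+\kappa-1/\theta}\big)=o(1). \tag{6}$$

### A.1 Filtering the optimizer error

**Lemma 1** (Damping)**.** *Fix $\alpha>0$. Let $\iota_t\ge0$ have sum at most $C$ over each stage. If nonnegative numbers satisfy $A_1\le C\eta_1^\alpha$ and*

$$A_{t+1}\le(1-ch_t)A_t+C(h_t+\iota_t)\eta_t^\alpha,$$

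*then $A_t=O(\eta_t^\alpha)$.*

*Proof.* After $j$ updates of a stage, the sequence is at most $(1-ch)^jA_{\rm start}+C'\eta^\alpha$. At the end of the stage, $(1-ch)^j\le\exp(-c'\eta^{1-1/\theta})\le\frac12(\max\mathcal A)^{-\alpha}$. Induct over the stages. □

For a sequence $(k_t)$, define its filter by $[k]_1=0$ and $[k]_{t+1}=(1-h_t)[k]_t+h_tk_t$. Set

$$\zeta=[\,G-\nabla\mathcal L_s(\phi)\,],\qquad \psi_t=\phi_t+\zeta_t .$$

Substitution gives $\psi_{t+1}=\psi_t-h_t(\nabla\mathcal L_{s_t}(\phi_t)+\zeta_t)$. On bounded sets, therefore,

$$\psi_{t+1}=\psi_t-h_t\big(\nabla\mathcal L_{s_t}(\psi_t)+e_t\big),\qquad\|e_t\|\le C\|\zeta_t\|. \tag{7}$$

For GD, $\zeta=e=0$. For SGD and Adam, define

$$\varepsilon_t=\big(\hat g_t-\nabla\mathcal L_{s_t}(\phi_t)\big)\mathbf 1\{\|\phi_t\|\le3\sqrt\Lambda\}.$$

By (1), these martingale differences have $L^k$ norm $O(\eta_t)$ for each fixed $k\ge2$. The Burkholder and Minkowski inequalities bound $\|[\varepsilon]_t\|_{L^k}^2$ by $C_kA_t$, where $A_1=0$ and $A_{t+1}=(1-h_t)^2A_t+h_t^2\eta_t^2$. Lemma 1 gives $A_t=O(\eta_t^3)$. Markov's inequality with large $k$ and a union bound show that, with probability $1-o(1)$,

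$$\|[\varepsilon]_t\|\le\eta_t^\kappa\quad\text{and}\quad\|\varepsilon_t\|^2\le\eta_t^\kappa\qquad\text{for all }t. \tag{8}$$

The rest of the proof is deterministic on this event.

### A.2 Reduction to four variables

We first check that the kernel of the Jacobian $DK$ on $M$ is the tangent space. A variation of $(a,b)$ gives $\delta Z=U\alpha^\top+\beta U^\top$, where $\alpha=\delta a/\lambda$ and $\beta=\lambda\,\delta b$. Symmetry of $\delta Z$ forces $\alpha-\beta$ to be parallel to $U$. After subtracting a variation of $\lambda$, we may assume $\alpha=\beta$. The other equations become

$$\alpha_0=0,\qquad\alpha_l=U_j\alpha_k+U_k\alpha_j,\qquad\langle U,\alpha\rangle=0 .$$

They determine $\alpha$ from its four entries of degree one. The kernel thus has dimension at most five, and it contains the tangent space.

Let $\pi$ be the nearest-point projection onto $M$, which is smooth near every compact subset of $M$. Let $(x_t,\lambda_t)$ be the coordinates of $\pi(\psi_t)$, and let $\nu_t=\|\psi_t-\pi(\psi_t)\|$. Write $\omega=w/r$ and $v=z^2/w$. Call time $t$ *regular* if $\nu_t\le r_t^n$, $\|\zeta_t\|\le r_t^{n+3}$, $\lambda_t\in[1/2,2]$, and

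$$\omega_t\in[1/2,2],\qquad z_t>0,\qquad v_t\in[1/4,4],\qquad\|y_t\|\le B. \tag{9}$$

The initial set is the open ball of radius $r_1^d$ around $(U(x),U(x))$, where $x=(r_1,\sqrt{r_1},i_0,i_0)$. Time 1 is regular.

**Lemma 2** (Reduced update)**.** *Suppose that times $1,\dots,t$ are regular. Through time $t+1$,*

$$\nu=O(r^{n+3}),\qquad\|\zeta\|=O(r^{d+6}),\qquad\lambda=1+o(1).$$

*For $j\le t$, there are symmetric matrices $cI\preceq S_j\preceq CI$ such that*

$$x_{j+1}=x_j-h_jS_j\nabla f_{s_j}(x_j)+O(h_jr_j^{d+3}). \tag{10}$$

*Proof.* **Distance to $M$.** At a regular time, write $\bar\psi=\pi(\psi)$. Each residual $R_j=b_{w^3}\sum_lV_{jl}a_l$ is a product of two linear factors, both $O(r^3)$. Also $R_j(\bar\psi)=O(r^n)$. Hence

$$\nabla R_j(\psi)=O(r^3),\qquad R_j(\psi)=R_j(\bar\psi)+O(r^3\nu)=O(r^n). \tag{11}$$

The penalty has gradient $O(s)$, and $s\le r^{n+3}$. With $J=DK(\bar\psi)$,

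$$\nabla\big(\tfrac12\|K\|^2\big)(\psi)=J^\top J(\psi-\bar\psi)+O(\nu^2). \tag{12}$$

The matrix $J^\top J$ preserves the normal space and is uniformly positive definite on it. Thus (7) gives

$$\nu_{j+1}\le\|\psi_{j+1}-\bar\psi_j\|\le(1-ch_j)\nu_j+Ch_jr_j^{n+3}.$$

Lemma 1 yields $\nu=O(r^{n+3})$. Consequently $\nabla\mathcal L_s(\psi)=O(r^{n+3})$. For SGD and Adam, (6) and (8) also give $\hat g=O(r^{n+3})$, so clipping is inactive.

**The filter.** For SGD, the bound on $\zeta$ is (8). For Adam, choose $\bar\beta\in(\max(\beta_1,\sqrt{\beta_2}),1)$ and let $Q_j=\max_{l\le j}\bar\beta^{\,j-l}\|\hat g_l\|$. The stages are long and the drop factors are bounded, so $Q=O(r^{n+3})=O(\eta^{1/2})$. The first moment $m_j$ and the square root of the corrected second moment are $O(Q_j)$. Therefore

$$G_j-\nabla\mathcal L_{s_j}(\phi_j)=\varepsilon_j+\tfrac{\beta_1}{1-\beta_1}(m_{j-1}-m_j)+O(\beta_1^jQ_j)+O(Q_j^2).$$

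By Lemma 1 with $\iota_j=\beta_1^j$, the filter of the third term is $O(\eta^{3/2})$. For the second term, put $k_j=m_{j-1}-m_j$ and $E_j=[k]_j+h_jm_{j-1}$. Then

$$E_{j+1}=(1-h_j)E_j+h_j^2m_{j-1}+(h_{j+1}-h_j)m_j .$$

The last term occurs once per stage, so Lemma 1 gives $[k]=O(\eta^{3/2})$. We obtain

$$\|\zeta_j\|\le C\eta_j^\kappa+C[Q^2]_j=O(r_j^{d+6}). \tag{13}$$

**The scale $\lambda$.** All sums in this step end at $t$. The loss $\mathcal L_s$ is nondecreasing in $s$ and at least $\mathcal L^\star$. The descent inequality for (7) gives

$$\sum h\|\nabla\mathcal L_s(\psi)\|^2\le2\big(\mathcal L_{s_1}(\psi_1)-\mathcal L^\star\big)+\sum h\|e\|^2=o(1). \tag{14}$$

Here either $e=0$, or $\|e\|^2\le\eta^\kappa$ and (6) applies.

We also have $\sum h\|e\|=o(1)$. For SGD this follows from (6) and (8). For Adam, summing the filter recursion and using that $h$ is nonincreasing gives

$$\sum h[Q^2]\le\sum hQ^2\le C\sum h\|\hat g\|^2\le C\sum h\big(\|\nabla\mathcal L_s(\psi)\|^2+\eta^\kappa\big)=o(1),$$

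and (13) applies.

Let $\Gamma=\|a\|^2-\|b\|^2$. Invariance under $(a,b)\mapsto(\lambda a,b/\lambda)$ gives $\nabla\Gamma\perp\nabla\mathcal L_s$. Hence $\Gamma(\psi)$ changes in total by at most $C\sum(h\|e\|+h^2\|\nabla\mathcal L_s(\psi)\|^2)=o(1)$. It starts at $o(1)$ and equals $\Lambda(\lambda^2-\lambda^{-2})$ on $M$. Thus $\lambda=1+o(1)$.

**Motion along $M$.** Let $L$ be the derivative, at $\bar\psi$, of the map that sends a point to the $x$ coordinates of its projection. It is surjective and annihilates normal vectors. Put $S=LL^\top$. By compactness, $cI\preceq S\preceq CI$. If a function $g$ restricts to $\bar g(x)$ on $M$, then $L\nabla g(\bar\psi)=S\nabla\bar g(x)$. Taylor expansion gives

$$x_{j+1}-x_j=-hL\nabla\mathcal L_s(\psi)+O(hr^{d+6}).$$

We now replace $\psi$ by $\bar\psi$. By (12), the error from $K$ is $O(\nu^2)$. The error from the penalty is $O(s\nu)$. On $M$ we have $R_l=w^3V_l$, so $L\nabla R_l(\bar\psi)=O(r^{n-1})$. By (11),

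$$R_l(\psi)L\nabla R_l(\psi)-R_l(\bar\psi)L\nabla R_l(\bar\psi)=O(r^n\nu+r^3\nu\,r^{n-1})=O(r^{d+3}).$$

Finally, $L\nabla\mathcal L_s(\bar\psi)=S\nabla f_s(x)$, which proves (10). □

### A.3 One stage

By Lemma 2, regularity continues as long as (9) holds. We verify (9) inductively together with the estimates below.

Let $r$ be constant. In the region (9),

$$\partial_wf_s=r^{d-1}(\omega^{d-1}-1)+O(r^{d+1}),\qquad\partial_zf_s=2zw^{d+1}\partial_vP,\qquad\nabla_yf_s=w^{d+2}\nabla_yP .$$

We have $z\asymp\sqrt r$ and $(\omega^{d-1}-1)/(\omega-1)\in[1,C]$. Thus (10) gives

$$|\omega_{t+1}-1|\le(1-chr^{d-2})|\omega_t-1|+Chr^d, \tag{15}$$

$$\|x_{t+1}-x_t\|\le Chr^{d-1}\big(|\omega_t-1|+r^2\big). \tag{16}$$

Define the energy

$$\mathcal E=r^{-2}\Big(\frac{\omega^d}d-\omega+1-\frac1d\Big)+\omega^{d+2}P .$$

It equals $r^{-d-2}f_s$ plus a constant. If $\omega=1+O(r^2)$, then $\mathcal E=P+O(r^2)$. If also $P\le1/8$, the $z$ and $y$ derivatives and (P2) give $\|\nabla f_s\|^2\ge cr^{2d+4}P$. The descent inequality for (10) is

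$$f_s(x_{t+1})\le f_s(x_t)-ch\|\nabla f_s(x_t)\|^2+Chr^{2d+6}.$$

Under these two conditions, it follows that

$$\mathcal E_{t+1}\le(1-chr^{d+2})\mathcal E_t+Chr^{d+4}. \tag{17}$$

**Coupled noise.** Suppose that a stage ends with

$$\omega=1+O(r^2),\qquad(v,y)=(1,i,i)+O(r). \tag{18}$$

After a drop by $\rho$, the new value of $r$ gives $\omega=\bar\rho+O(r^2)$ and $z^2/r=\bar\rho+O(r)$.

By (15), we reach $\omega=1+O(r^2)$ within $O(\log(1/r)/(hr^{d-2}))$ updates, and this bound persists. Summing (16) shows that $z$ and $y$ move by $O(r)$ during these updates. Hence $z^2/r=\bar\rho+O(\sqrt r)$, and (9) holds throughout. We arrive at

$$(v,y)=(\bar\rho,i,i)+O(\sqrt r).$$

By (P3), $\mathcal E\le1/16$ and $\mu$ lies in the interval of $j=T(i,\rho)$.

From then on, (17) preserves $\mathcal E\le1/16$, and hence $P\le1/8$ and (9). By (16), each update changes $(v,y)$ by $o(1)$. Therefore $\mu$ cannot leave its interval in (P1).

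By (5), the sum of $hr^{d+2}$ over the rest of the stage is at least $cr^{-4}$. The stage thus ends with $\mathcal E=O(r^2)$. This gives $v=1+O(r)$, $\mu=j+O(r)$, and $y_2=j+O(r)$. Since $H(1,j)=0$, we also get $y_1=j+O(r)$.

We have recovered (18) with $j$ in place of $i$. Its constants come only from (15) and (17), so they do not grow from stage to stage. Stage 0 starts with $\omega=1+O(r^2)$ and $\mathcal E=O(r^2)$, so it ends in (18) with $i=i_0$. Since $\|\phi_t-\pi(\psi_t)\|=O(r^{n+3})$, the prediction at the end of stage $k$ is $i_k+O((\eta^{(k)})^{1/(d-1)})$. This proves (b).

**Gradual noise.** By (5), $r_t/r_{t+1}=1+O(hr^{d+6})$. While $\omega=1+O(r^2)$, changing $r$ therefore changes $\omega$ and $\mathcal E$ by $O(hr^{d+6})$. The error terms of (15) and (17) absorb this change. The relative decrease of $r^2$ is also negligible compared with both contraction rates. Induction gives $|\omega_t-1|\le Cr_t^2$ and $\mathcal E_t\le Cr_t^2$ for all $t$, and $\mu$ stays in the interval of $i_0$. Hence $x_t\to x_\infty=(0,0,i_0,i_0)$ and

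$$W(\phi_t)\to W_0+U(x_\infty)U(x_\infty)^\top .$$

This proves (c).

In both cases all times are regular. The iterates are bounded, and $K(\phi_t)$ and $R(\phi_t)$ tend to zero. Equation (4) proves (a). □

## B Proof of Theorem 2

Auxiliary notation is local to this appendix, and $\nabla$ acts on the first argument. *Definable* refers to the o-minimal structure $\mathbb R_{\rm an,exp}$. It contains the globally subanalytic functions, including analytic functions restricted to compact boxes and rational powers. We use three facts. The first two can be found in van den Dries and Miller (1996).

- **(F1)** A definable family of nonempty sets has a definable selection. A definable function is $C^1$ outside a closed definable set of lower dimension. In a definable family of functions of one variable, the number of monotone $C^1$ pieces is uniformly bounded. The same statements hold in the globally subanalytic class.
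- **(F2)** A bounded globally subanalytic function on $(0,1)$ has a Puiseux expansion at zero. Its derivative is therefore $O(s^{\tau-1})$ for some $\tau>0$.
- **(F3)** If a nonnegative globally subanalytic function has a finite integral for each parameter value, this integral is a definable function of the parameters (Comte et al., 2000).

### B.1 A potential that depends on the noise level

**Lemma 3.** *Let $\mathcal K$ be a closed ball. There is $\tau\in(0,1)$ with the following property. For every rational $q\in(0,2]$, there are $s_0>0$, a bounded $C^1$ function $\Phi$ on $\mathcal K\times(0,s_0)$, and an integrable function $b$ on $(0,s_0)$ such that $\nabla\Phi=\lambda\nabla F$, where*

$$\frac1{\|\nabla F\|+s^q}\le\lambda\le s^{-q},\qquad|\partial_s\Phi|\le b(s)+2s^{\tau-1}\lambda\|\nabla F\|.$$

*Proof.* Let $B$ exceed $|F|$ and $\|\nabla F\|$ on $\mathcal K\times[0,1]$. Write $F_s=\partial_sF$.

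**Nearby levels.** Consider $x,y\in\mathcal K$ and $|z|\le B$ with $F(x,s)=F(y,s)+s^2z$. We claim that, for some $\tau\in(0,1)$ and all small $s$,

$$|F_s(x,s)-F_s(y,s)|\le s^{\tau-1}\big(\|\nabla F(x,s)\|+\|\nabla F(y,s)\|+|z|+s^2\big). \tag{19}$$

Choose a globally subanalytic curve $(x,y,z)(s)$ that maximizes the ratio of the left side to the bracket. Differentiating the constraint bounds this ratio by $\|x'\|+\|y'\|+|z'|+2$. Now apply (F2), and decrease $\tau$ to absorb the constant. The exponent $\tau$ does not depend on $q$.

**Definition.** Set

$$m(c,s)=\min_{y\in\mathcal K}\Big\{\|\nabla F(y,s)\|+\frac{|c-F(y,s)|}{s^2}\Big\},\qquad\Psi(c,s)=\int_{-B}^c\frac{dc'}{m(c',s)+s^q}.$$

Let $\Phi(x,s)=\Psi(F(x,s),s)$, so that $\lambda=1/(m(F(x,s),s)+s^q)$. Taking $y=x$ in the minimum gives the bounds on $\lambda$.

By (F3), $\Psi$ is definable. Its integrand is locally Lipschitz for $s>0$. By (F1), for all but finitely many $s$, the integrand is $C^1$ near $(c',s)$ for all but finitely many $c'$. Dominated convergence shows that $\Psi$ is $C^1$ for small $s>0$.

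**Boundedness.** Select a definable minimizer $y(c,s)$, and write $c=F(y,s)+s^2z$. Differentiation in $c$ gives

$$1\le(m+s^q)\big(\|\partial_cy\|+|\partial_cz|\big).$$

Where $|z|\le1$, the curve $(y,z)$ is bounded and its coordinates have a uniformly bounded number of monotone pieces. This part of the integral is therefore bounded uniformly in $s$. Where $|z|>1$, the integrand is at most one.

**The derivative in $s$.** For $x\in\mathcal K$, let $y$ attain $m(F(x,s),s)$, and write $F(x,s)=F(y,s)+s^2z$. Then $\|\nabla F(y,s)\|+|z|=m\le\|\nabla F(x,s)\|$. Put

$$N=\partial_s\Psi(F(x,s),s)+\lambda F_s(y,s),$$

where $\partial_s\Psi$ is the derivative in the second argument. By (19) and $\lambda s^2\le1$,

$$|\partial_s\Phi|\le|N|+s^{\tau-1}+2s^{\tau-1}\lambda\|\nabla F(x,s)\|.$$

For each $s$, the admissible pairs $(x,y)$ form a compact set. Select a definable curve that maximizes $|N|$. Along it,

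$$\frac d{ds}\Phi(x(s),s)=N+\lambda\big(\nabla F(y,s)\cdot y'+2sz+s^2z'\big).$$

Thus $\max|N|\le|\frac d{ds}\Phi(x(s),s)|+\|y'\|+2+|z'|$. The functions being differentiated are bounded and definable, so their coordinates are monotone near zero and have integrable derivatives. Take $b=\max|N|+s^{\tau-1}$. □

### B.2 Applying the potential

It suffices to work on the event $\sup_t\|\phi_t\|\le R$ for an integer $R$. Let $\mathcal K$ be the ball of radius $R+1$. Take $\tau$ from Lemma 3, and put

$$\epsilon=\tau/4,\qquad u_t=1+\sum_{j<t}\eta_j,\qquad p=\theta/(1-\theta)\ge1 .$$

Then $s_t\asymp u_t^{-p}$. Choose a rational $q$ with $1<pq<1+\epsilon$. All sums and integrals below start at a sufficiently late time.

**Smoothing the schedule.** Let $s(u)=s_t$ on $[u_t,u_{t+1})$. Let $\sigma$ interpolate $s$ linearly between the points $j^{2/\tau}$, $j\in\mathbb N$. Their spacing near $u$ is of order $u^{1-\tau/2}$. Thus $\sigma$ is nonincreasing, $\sigma\asymp u^{-p}$, and

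$$\sigma^{\tau-1}|\sigma'|=O(u^{-1-\tau/2}). \tag{20}$$

On each cell, $|s-\sigma|$ is at most the decrease of $s$ over that cell. Over the cells that meet $[U,2U]$, these decreases sum to $O(U^{-p})$. Hence

$$\int_U^{2U}u^{1+\epsilon}|s-\sigma|^2\,du=O\big(U^{2+\epsilon-\tau/2-2p}\big)=O(U^{-\epsilon}). \tag{21}$$

**Filtering the noise.** Starting from zero, define

$$\zeta_{t+1}=(1-\eta_t)\zeta_t+\eta_t\varepsilon_t\mathbf 1\{\|\phi_t\|\le R\}.$$

Given the past, $\|\zeta_{t+1}\|^2$ has mean at most $(1-\eta_t)\|\zeta_t\|^2+C\eta_t^4$. We have $u_{t+1}^{1+\epsilon}\le(1+\eta_t/2)u_t^{1+\epsilon}$ and $\sum\eta_t^4u_t^{1+\epsilon}<\infty$. Multiplying by $u_{t+1}^{1+\epsilon}$, taking expectations, and summing gives

$$\sum_t\eta_tu_t^{1+\epsilon}\|\zeta_t\|^2<\infty\quad\text{almost surely}. \tag{22}$$

Also, $\|\zeta_t\|^2+C\sum_{j\ge t}\eta_j^4$ is a nonnegative supermartingale. It converges, and (22) forces $\zeta_t\to0$.

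**Finite length.** Let $x(u)$ interpolate the points $\phi_t+\zeta_t$ linearly at the times $u_t$. It eventually lies in $\mathcal K$, and $x'=-\nabla F(\phi_t,s_t)-\zeta_t$ on $(u_t,u_{t+1})$. Put $g=\|\nabla F(x,\sigma)\|$. Lipschitz continuity gives

$$\|x'+\nabla F(x,\sigma)\|\le C\big(\eta_t\|x'\|+\|\zeta_t\|+|s-\sigma|\big).$$

For large $t$, the left side is therefore at most $g/2+e$, where $e=C'(\|\zeta_t\|+|s-\sigma|)$. Let $\tilde e=e+2\sigma^{\tau-1}|\sigma'|$. Equations (20)–(22) give $\int u^{1+\epsilon}\tilde e^2\,du<\infty$. By Lemma 3, almost everywhere,

$$\frac d{du}\Phi(x,\sigma)\le-\tfrac12\lambda g^2+\lambda g\tilde e+b(\sigma)|\sigma'|\le-\tfrac14(g-\sigma^q)+\sigma^{-q}\tilde e^2+b(\sigma)|\sigma'| .$$

The second step uses $g\tilde e\le g^2/4+\tilde e^2$ and $\lambda g^2\ge g-\sigma^q$.

The functions $\sigma^q$ and $\sigma^{-q}\tilde e^2$ are integrable by the choice of $q$. The function $b(\sigma)|\sigma'|$ is integrable because $\sigma$ is monotone. Since $\Phi$ is bounded, $\int g\,du<\infty$. Cauchy–Schwarz gives $\int e\,du<\infty$, so $x$ has finite length.

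Therefore $\phi_t=x(u_t)-\zeta_t$ has a limit $\phi_\infty$. The integrable function $g$ tends to $\|\nabla F(\phi_\infty,0)\|$, so this gradient is zero. □
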